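\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sQ}{\mathbb{Q}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diam}{\mathrm{diam}}

\title{The Optimal Budget of Multi-Metric Adaptive Experiments\\ Under Arbitrary Metric Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-metric experiment judges each treatment by its smallest $z$ value, and the empirical minimum is biased downwards. Zhang, Fiez, Liu and Liu bound the error of their algorithm \texttt{SHRVar} for independent metrics, and leave open both lower bounds and correlated metrics. We determine the minimax budget, up to universal constants, for all covariance matrices of the treatments and the control. With $A$ treatments, gap $\Delta$ and error probability $\delta$, it is $A+(W+V\log(1/\delta))/\Delta^2$, where $V$ sums relative variances and $W$ sums squared expected maxima of the noise. The lower bound holds when the correlations are known, and an algorithm that does not know them attains it. The main step is a theorem about one Gaussian vector: for every covariance matrix, estimating the smallest mean is as hard as estimating all the means in the supremum norm. We also show that the guarantee of \texttt{SHRVar} is nearly unimprovable in terms of its complexity $H_3$, although the algorithm can need $\log A\cdot\log M$ times the optimal budget with $M$ metrics.
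\end{abstract}

\section{Introduction}

An online experiment usually tracks many metrics, and a new version of a product is launched only if it does well on all of them. These metrics are rarely independent. Clicks move with purchases, and revenue after six days is almost the same measurement as revenue after seven. A designer who plans an adaptive experiment therefore needs to know how much traffic a given collection of metrics costs, and whether modeling their correlation would reduce that cost.

\textbf{Experimentation Framework.} We work in the framework of \citet{zhang25}. An exploration phase with a fixed budget selects one treatment, which then faces the control in a validation A/B test. They show that the treatment whose weakest metric is most likely to pass is the one with the largest minimum $z$ value. For $M$ independent metrics, their algorithm \texttt{SHRVar} satisfies
\begin{equation}\label{eq:source}
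\sP(\hat a\ne a^*)\le 6M\log_2A\cdot\exp\Big(-\frac{T}{2H_3\log_2A}\Big),
\end{equation}
where $H_3$ depends on gaps and relative variances. They ask for tight lower bounds. They also suggest that known correlations could be used to improve the bound, and they discuss ways to reduce the bias of the empirical minimum.

\textbf{Challenges.} The worst-case bias of the empirical minimum is the expected maximum of the noise, called its Gaussian width. An algorithm that knows the covariance could try to remove this bias, and for closely related functionals, such as the Euclidean norm, most of it can be removed. A lower bound must exclude every such correction for every covariance. It must also account for the control, whose noise is shared by all treatments and partly cancels in comparisons.

\textbf{Contributions.}
\begin{itemize}
\item We prove that the minimax error of estimating the smallest mean of a Gaussian vector is at least a universal constant times its width, for every known covariance (Theorem~\ref{thm:core} and Corollary~\ref{cor:est}).
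\item We determine the minimax exploration budget up to universal constants, for all $A$, $M$, $\Delta$, $\delta\le1/8$ and all covariances (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The matching algorithm needs neither the correlations, nor $\Delta$, nor $\delta$.
\item We show how far \eqref{eq:source} and \texttt{SHRVar} can be improved (Proposition~\ref{prop:source}), and that validation by separate $z$-tests is optimal up to a constant under every correlation (Corollary~\ref{cor:val}).
\end{itemize}

\section{Related Works}

\subsection{Best Arm Identification}

\textbf{One Metric.} With equal variances, the worst-case sample complexity has order $A\Delta^{-2}\log(1/\delta)$ \citep{evendar06,mannor04}. \citet{zhou22} settle the case of unequal variances. Fixed-budget halving algorithms are due to \citet{karnin13} and, for unequal variances, \citet{lalitha23}. The lower bounds of \citet{carpentier16}, \citet{degenne23} and \citet{goldberger26} concern the cost of adapting to unknown gaps. That is a different obstruction from ours, which is present even when the gap is given.

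\textbf{Multiple Metrics.} \citet{li26} give fixed-budget bounds for max-min trees, where a pull reveals one leaf instead of a vector. \citet{kone25} use correlations in Pareto set identification, with optimality as $\delta\to0$. \citet{xue26} study when vector feedback makes identification easier. Our term $W$ does not grow with $\log(1/\delta)$, so first-order results as $\delta\to0$ do not detect it.

\subsection{Estimating the Smallest Mean}

\textbf{Rates.} For independent unit-variance coordinates the minimax error has order $\sqrt{\log M}$; see \citet{carpentier21}, who prove finer results, and \citet{lepski99} for related norm estimation problems. With dependent coordinates, \citet{chernozhukov13} construct valid bounds using quantiles of the maximum of the noise. \citet{depersin22} show that the Gaussian width is a lower bound for estimating the \emph{whole} mean vector in a norm. These are the closest results we know. None gives a matching lower bound for the minimum under a general covariance.

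\textbf{Techniques.} We compare two mixtures, as in \citet{lepski99} and \citet{cai11}. Our construction uses the majorizing measure theorem \citep{talagrand14} and hypercontractivity \citep{nelson73}. It also borrows three ideas: a sparse random codebook can imitate a distribution observed through noise \citep{wyner75}; percolation on a tree is controlled by a second moment \citep{lyons92}; and the maximizer of a Gaussian field can be sensitive to noise \citep{chatterjee14}.

\section{Preliminaries}

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to universal constants, and $\log$ for the natural logarithm.

\textbf{Model.} Arm $0$ is the control and arms $1,\dots,A$ are treatments, with $A\ge2$. Each pull of arm $a$ returns an independent vector from $\gN(\mu_a,\Sigma_a)$ in $\sR^M$. The means are unknown and unrestricted. The matrices $\Sigma_a$ are positive semidefinite, with known diagonal entries $\sigma_{a,i}^2>0$. Diagonal matrices give the model of \citet{zhang25}. As in that paper,
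\[
z_{a,i}=\frac{\mu_{a,i}-\mu_{0,i}}{\sqrt{\sigma_{a,i}^2+\sigma_{0,i}^2}}+\xi_{a,i},\qquad
\rho_{a,i}^2=\frac{\sigma_{a,i}^2}{\sigma_{a,i}^2+\sigma_{0,i}^2},\qquad \lambda_{a,i}^2=1-\rho_{a,i}^2,
\]
where the $\xi_{a,i}$ are known constants set by the validation test. The best treatment $a^*$ maximizes $m_a=\min_i z_{a,i}$.

\textbf{Exploration.} An algorithm makes at most $T$ pulls, adaptively and possibly at random, and recommends a treatment $\hat a$. An instance has \emph{gap at least} $\Delta$ if $m_{a^*}\ge m_a+\Delta$ for every other treatment $a$. The \emph{minimax budget} $T^*(\Delta,\delta)$ is the least $T$ for which some algorithm has $\sP(\hat a\ne a^*)\le\delta$ on all such instances. This algorithm may depend on $\Delta$, $\delta$ and $\Sigma_0,\dots,\Sigma_A$.

\textbf{Relative Widths.} Let $\zeta_a\sim\gN(0,\Sigma_a)$ be independent. Up to sign, one pull of treatment $a$ and one pull of the control contribute the following noise to an estimate of $z_{a,i}$:
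\[
G_{a,i}=\frac{\zeta_{a,i}}{\sqrt{\sigma_{a,i}^2+\sigma_{0,i}^2}},\qquad F_{a,i}=\frac{\zeta_{0,i}}{\sqrt{\sigma_{a,i}^2+\sigma_{0,i}^2}}.
\]
Define
\begin{align*}
w_a&=\E\max_iG_{a,i}, & r_a^2&=\max_i\rho_{a,i}^2\qquad(1\le a\le A),\\
w_0&=\E\max_{a,i}F_{a,i}, & r_0^2&=\max_{a,b,i,j}\Var(F_{a,i}-F_{b,j}),
\end{align*}
and the two complexity measures
\[
W=\sum_{a=0}^Aw_a^2,\qquad V=\sum_{a=0}^Ar_a^2 .
\]

\section{Characterization of the Underestimation Effect}

We begin with a single Gaussian vector. Let $\Gamma\in\sR^{M\times d}$ be nonzero and let $h\sim\gN(0,I_d)$. Put
\[
w(\Gamma)=\E\max_i(\Gamma h)_i,\qquad \sigma(\Gamma)^2=\max_i\Var\big((\Gamma h)_i\big).
\]
We write the mean vector as $\theta=\beta+\Gamma v$ and give the observer both $\beta$ and $v+h$. This is at least as informative as $\theta+\Gamma h\sim\gN(\theta,\Gamma\Gamma^\top)$. The stronger form will be needed for the control.

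\begin{theorem}\label{thm:core}
There is a universal constant $\eps\in(0,1)$ with the following property. For every $\Gamma$, with $w=w(\Gamma)$ and $\sigma=\sigma(\Gamma)$, there are boundedly supported priors $\Pi^+,\Pi^-$ on $(\beta,v)\in\sR^M\times\sR^d$ such that
\[
\min_i(\beta+\Gamma v)_i\ge\frac{\eps w}{8}\ \text{ under }\Pi^+,\qquad
\min_i(\beta+\Gamma v)_i\le-\frac{\eps w}{8}\ \text{ under }\Pi^-,
\]
and the two laws of $(\beta,v+h)$, with $h$ independent of $(\beta,v)$, are within total variation distance $3\exp(-\eps^2w^2/\sigma^2)$.
\end{theorem}

\begin{corollary}\label{cor:est}
Let $X\sim\gN(\theta,\Gamma\Gamma^\top)$ with $\Gamma$ known. Then
\[
\inf_{\hat m}\sup_{\theta\in\sR^M}\E\big|\hat m(X)-\min_i\theta_i\big|\ \asymp\ w(\Gamma)+\sigma(\Gamma)\ \asymp\ \inf_{\hat\theta}\sup_{\theta\in\sR^M}\E\|\hat\theta(X)-\theta\|_\infty .
\]
The estimator $\min_iX_i$ attains this order.
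\end{corollary}

Thus sample splitting, confidence corrections and all other forms of debiasing improve the worst-case error of the empirical minimum by at most a constant factor.

\textbf{Why Offsets Are Needed.} Suppose the metrics are indexed by the unit sphere of $\sR^d$ and $\beta=0$. The minimum is $-\|v\|$ and the width has order $\sqrt d$. Yet $(\|v+h\|^2-d)_+^{1/2}$ estimates $\|v\|$ with error $O(d^{1/4})$. So priors that move the mean only in the directions of the noise cannot prove the theorem. We use $\beta$ to take most metrics out of contention for the minimum.

\textbf{Proof Roadmap.} The proof is in Appendix~\ref{app:core}. We take $v$ to be a small multiple of a Gaussian vector, and use $\beta$ to raise all metrics outside a random set $S$. This set comes from thinning Talagrand's partitions at every scale, which reduces its width by a constant factor. Under $\Pi^+$, the set $S$ is independent of $v$ and misses the lowest coordinates of $\Gamma v$. Under $\Pi^-$, it is made to contain the lowest one. Hypercontractivity shows that $v+h$ says too little about the location of that coordinate for the observer to notice.

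\section{A Sequential Halving Algorithm with Widths}

Algorithm~\ref{alg}, which we call \texttt{SHWid}, is a weighted form of median elimination \citep{evendar06}. It estimates the control mean once, by $\hat\mu_0$. To \emph{score} treatment $a$ with $N$ pulls, it takes $N$ fresh samples with average $\hat\mu_a$ and computes
\[
\min_i\Bigg\{\frac{\hat\mu_{a,i}-\hat\mu_{0,i}}{\sqrt{\sigma_{a,i}^2+\sigma_{0,i}^2}}+\xi_{a,i}\Bigg\}.
\]
This is the statistic used by \texttt{SHRVar}.

\begin{algorithm}[ht]
\caption{Sequential Halving with Widths (\texttt{SHWid})}\label{alg}
\begin{algorithmic}[1]
\STATE pull the control $\lfloor T/4\rfloor$ times and let $\hat\mu_0$ be the average;
\STATE pull each treatment $a$ twice, obtaining $x,x'$, and set $\hat w_a=\max_i(x_i-x_i')\big/\sqrt{2(\sigma_{a,i}^2+\sigma_{0,i}^2)}$;
\STATE set the weights $p_a=\frac13\Big(\frac1A+\frac{r_a^2}{\sum_{b\ge1}r_b^2}+\frac{\hat w_a^2}{\sum_{b\ge1}\hat w_b^2}\Big)$ and let $\gA_1=\{1,\dots,A\}$;
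\FOR{$s=1,2,\dots$ while $\gA_s\ne\emptyset$}
\STATE score each $a\in\gA_s$ with $N_s(a)=\lceil sp_aT/32\rceil$ pulls, and sort by decreasing score;
\STATE let the finalist $f_s$ be the first treatment at which the cumulative weight exceeds $\frac12\sum_{a\in\gA_s}p_a$;
\STATE let $\gA_{s+1}$ consist of the treatments before $f_s$, and discard those after $f_s$;
\ENDFOR
\STATE score each finalist $f_s$ again with $N_s(f_s)$ pulls, and recommend the one with the highest new score.
\end{algorithmic}
\end{algorithm}

\textbf{Width Equalization.} Given $\hat\mu_0$, a score based on $N$ pulls fluctuates by about $r_a/\sqrt N$ at most, and has a downward bias of at most $w_a/\sqrt N$. Sampling in proportion to $r_a^2$ equalizes the first quantity, and sampling in proportion to $w_a^2$ equalizes the second. The weights $p_a$ do both.

\textbf{Two Pilot Pulls.} The statistic $\hat w_a$ has mean $w_a$ and standard deviation at most $r_a$. An error of that size is covered by the variance part of the weight. Hence no covariance matrix has to be estimated.

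\section{Theoretical Results}

\begin{theorem}\label{thm:lower}
For all $A\ge2$, $M\ge1$, covariances $\Sigma_0,\dots,\Sigma_A$, $\Delta>0$ and $0<\delta\le1/8$,
\[
T^*(\Delta,\delta)\ \gtrsim\ A+\frac{W+V\log(1/\delta)}{\Delta^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
If $T\ge96A$, then \texttt{SHWid} makes at most $T$ pulls. If also $T\ge400^2\,W/\Delta^2$, then on every instance with gap at least $\Delta$,
\[
\sP(\hat a\ne a^*)\le11\exp\Big(-\frac{T\Delta^2}{10^5\,V}\Big).
\]
Consequently $T^*(\Delta,\delta)\asymp A+(W+V\log(1/\delta))/\Delta^2$ for $\delta\le1/8$.
\end{theorem}

\textbf{Proof Roadmap.} Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. We apply Theorem~\ref{thm:core} to each treatment in turn and add the resulting costs. For the control, we place $v$ in the control mean and $\beta$ in a treatment mean. Since $\beta$ may be revealed, pulls of the treatments then give no further information. Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper} by Gaussian concentration and a weighted Markov inequality.

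\textbf{Effective Number of Metrics.} Suppose $\rho_{a,i}=r_a$ for all $i$. Then $w_a^2/r_a^2$ takes the place of $\log M$. It has order $(1-c)\log M$ when all pairwise correlations equal $c\in[0,1]$, and order $\log k$ when the noise consists of copies of $k$ independent variables. For running totals of i.i.d.\ daily outcomes over $1,\dots,M$ days, it has order $\log\log M$ for large $M$ \citep{darling56}.

\textbf{The Value of Correlation.} \citet{zhang25} expect independence to be the worst case. In the minimax sense this is true up to a constant. For fixed marginal variances, each $\Var(G_{a,i}-G_{a,j})$ and each $\Var(F_{a,i}-F_{b,j})$ is at most twice its value under independent metrics. By the Sudakov--Fernique inequality, the same holds for $W$ and $V$. Correlation can make the problem much easier, as the examples show. However, \emph{knowing} the correlation saves at most a constant factor, because \texttt{SHWid} does not use it.

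\textbf{Comparison to \texttt{SHRVar}.} Bound \eqref{eq:source} gives error $\delta$ with budget $2H_3\log_2A\cdot\log(6M\log_2A/\delta)$. Both parts of the next result, proved in Appendix~\ref{app:source}, stay within the original model of independent metrics.

\begin{proposition}\label{prop:source}
Let $A$ be a power of two and let the metrics be independent.
\begin{enumerate}
\item[(a)] Let all variances be one, $H>0$ and $\delta\le1/8$. Any algorithm with error at most $\delta$ on all instances with $H_3\le H$ needs $T\gtrsim H\log A\cdot\log(M/\delta)$.
\item[(b)] For $M\ge3$ and $\Delta\le1$, there are variances for which $T^*(\Delta,1/8)\lesssim(A+\log M)/\Delta^2$, and an instance with these variances and gap $\Delta$ on which \texttt{SHRVar} errs with probability $1-o(1)$ whenever $T\le A\log_2A\cdot\log M/(8\Delta^2)$. Here $M\to\infty$, uniformly over $A$, $\Delta$ and budgets for which the first stage samples every arm.
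\end{enumerate}
\end{proposition}

By part (a), in a guarantee expressed through $H_3$, $A$, $M$ and $\delta$, only the constants and the inner $\log_2A$ can be improved. By part (b), when $A\ge\log M$, \texttt{SHRVar} can need $\log A\cdot\log M$ times the minimax budget, up to a constant.

\subsection{Discussion on the Validation Phase}

Validation pulls a fixed treatment $a$ and the control $T_{\rm v}/2$ times each. Let $w_{\rm v}=\E\max_i(G_{a,i}-F_{a,i})$. Call a test \emph{$(\Delta,\delta)$-reliable} if it passes the treatment with probability at most $\delta$ when some standardized effect $z_{a,i}-\xi_{a,i}$ is nonpositive, and with probability at least $1-\delta$ when all these effects are at least $\Delta$.

\begin{corollary}\label{cor:val}
For $\delta\le1/8$ and all covariances, every $(\Delta,\delta)$-reliable test needs $T_{\rm v}\gtrsim(w_{\rm v}^2+\log(1/\delta))/\Delta^2$. Requiring each metric to pass its own level-$\delta$ $z$-test is $(\Delta,\delta)$-reliable once $T_{\rm v}\ge2\big(w_{\rm v}+2\sqrt{2\log(1/\delta)}\big)^2/\Delta^2$.
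\end{corollary}

So no joint test improves the worst-case budget of the non-Bayesian validation of \citet{zhang25} by more than a constant factor.

\section{Conclusion}

The minimax budget of a multi-metric experiment consists of a variance cost, which grows with the confidence level, and a width cost, which pays for the bias of the minimum. Neither can be avoided under any covariance. We have not optimized the constants, and our characterization is a worst case over instances with a given smallest gap. Sharp constants, a characterization for each vector of gaps, and non-Gaussian rewards remain open.

\appendix

\section{Standard Facts}

The proofs use three published results.

\textbf{Concentration} \citep[Theorems 3.20 and 5.6]{boucheron13}. If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Var f\le L^2$, and each of $\sP(f\ge\E f+t)$ and $\sP(f\le\E f-t)$ is at most $e^{-t^2/(2L^2)}$ for $t>0$. For a maximum of centered jointly Gaussian variables, one may take $L$ to be their largest standard deviation.

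\textbf{Hypercontractivity} \citep{nelson73}. Let $g,g'$ be jointly Gaussian, each standard in $\sR^d$, with $\E[g\,g'^\top]=\varrho I_d$ and $0\le\varrho\le1$. For every Borel set $E$,
\[
\sP(g\in E,\ g'\in E)\le\sP(g\in E)^{2/(1+\varrho)}.
\]

\textbf{Majorizing Measures} \citep[Theorem 2.4.1]{talagrand14}. There is a universal $K\ge1$ such that the following holds for every centered Gaussian vector $U\in\sR^M$. There are partitions $\gP_0,\gP_1,\dots$ of $[M]$, each refining the previous one, with $|\gP_n|\le2^{2^n}$ and
\begin{equation}\label{eq:mm}
\max_i\sum_{n\ge0}2^{n/2}\diam\big(C_n(i)\big)\le K\,\E\max_iU_i .
\end{equation}
Here $C_n(i)$ is the cell of $\gP_n$ containing $i$, and diameters refer to the distance $\sqrt{\Var(U_i-U_j)}$.

\section{Proof of Theorem~\ref{thm:core}}\label{app:core}

Set $\eps=1/(12(1+K))$. By rescaling $\Gamma$ and $\beta$, assume $\sigma=1$. Put $\eta=e^{-\eps^2w^2}$. If $\eta\ge1/3$, the total variation bound is trivial and two point masses suffice. So assume $\eta<1/3$, which implies $w>1$. Choose the integer $n_0$ with $w^2\le2^{n_0}<2w^2$. For $k\ge1$,
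\begin{equation}\label{eq:geom}
\sum_{n\ge n_0}e^{-k\eps^22^n}\le\sum_{j\ge1}\eta^{kj}\le2\eta^k.
\end{equation}

Let $g\sim\gN(0,I_d)$ be independent of $h$ and put $U=\Gamma g$. Let $J$ be the smallest index maximizing $U_i$, and let $\nu$ be the law of $J$. Take partitions satisfying \eqref{eq:mm}. Fix $n_1>n_0$ with $2^{2^{n_1}}\ge M$, and replace $\gP_n$ by the partition into singletons for $n\ge n_1$. This preserves all the stated properties. We regard the cells at levels $n_0,\dots,n_1$ as the nodes of a forest. Cells at different levels are different nodes, even if they are equal as sets.

\textbf{Step 1: A random set of metrics.} For a cell $C$ at level $n$, define
\[
\pi(C)=\min\big\{\pi(\text{parent of }C),\ \nu(C)\,e^{4\eps^22^n}\big\},
\]
where the first entry is read as $1$ at level $n_0$. Give each cell a coin with success probability $\pi(C)/\pi(\text{parent of }C)$, with $0/0=0$. The coins are independent of each other and of $(g,h)$. Call a cell \emph{alive} if its coin and the coins of all its ancestors succeed. Then $C$ is alive with probability $\pi(C)$, and
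\begin{equation}\label{eq:count}
\sum_{C\in\gP_n}\pi(C)\le e^{4\eps^22^n}.
\end{equation}
Let $S$ be the set of $i$ whose singleton at level $n_1$ is alive. Write $\sP$ for the joint law of $(S,g,h)$.

If $\nu(i)>0$, then $\sP(i\in S)>0$, and we put $Y_i=\one\{i\in S\}/\sP(i\in S)$. Define a second law $\sQ$ by $d\sQ/d\sP=Y_J$. Since $\E[Y_J\mid g,h]=1$, it is a probability measure. Under $\sQ$, the vector $g$ is still standard Gaussian, $h$ is still standard Gaussian and independent of $(S,g)$, and $J\in S$ almost surely.

\textbf{Step 2: The observations are close in law.} Let $x=h-\eps g$. The likelihood ratio of $(S,x)$ under $\sQ$ with respect to $\sP$ is $\Lambda=\E[Y_J\mid S,x]$. Draw $g'$ from the conditional law of $g$ given $x$, independently of $(S,g)$ given $x$, and let $J'$ be its maximizing index. Then $\E\Lambda^2=\E[Y_JY_{J'}]$, and $S$ is independent of $(J,J')$.

The vectors $g,g'$ are jointly Gaussian and standard, with cross-covariance $\varrho I_d$ for $\varrho=\eps^2/(1+\eps^2)$. Since $2/(1+\varrho)\ge2-2\eps^2$, hypercontractivity gives
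\begin{equation}\label{eq:hyper}
\sP(J\in C,\ J'\in C)\le\nu(C)^{2-2\eps^2}\qquad\text{for every cell }C.
\end{equation}

Fix $i,j$ in the support of $\nu$. If they have no common cell in the forest, then $\E[Y_iY_j]=1$. Otherwise $\E[Y_iY_j]=1/\pi(C)$ for their deepest common cell $C$. By definition, $\pi(C)$ equals either $1$ or $\nu(C')e^{4\eps^22^n}$ for some common cell $C'$ at some level $n$. In all cases,
\[
\E[Y_iY_j]\le1+\sum_{n=n_0}^{n_1}e^{-4\eps^22^n}\sum_{C\in\gP_n:\,\nu(C)>0}\frac{\one\{i,j\in C\}}{\nu(C)}.
\]
Average over $(J,J')$ and use \eqref{eq:hyper}. By concavity, $\sum_{C\in\gP_n}\nu(C)^{1-2\eps^2}\le|\gP_n|^{2\eps^2}\le e^{2\eps^22^n}$. Hence, by \eqref{eq:geom},
\[
\E\Lambda^2-1\le\sum_{n\ge n_0}e^{-2\eps^22^n}\le2\eta^2 .
\]
The total variation distance between the two laws of $(S,x)$ is therefore $\frac12\E|\Lambda-1|\le\eta$.

\textbf{Step 3: Under $\sP$, the maximum over $S$ is small.} Fix a representative $t(C)\in C$ for each cell. Call a cell $C$ at level $n_0$ \emph{large} if $U_{t(C)}>4\eps2^{n_0/2}$. Call a cell $C$ at level $n>n_0$, with parent $C'$, \emph{large} if
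\[
U_{t(C)}-U_{t(C')}>4\eps\,2^{n/2}\diam(C').
\]
A cell at level $n$ is large with probability at most $e^{-8\eps^22^n}$. Under $\sP$ this event is independent of the coins. By \eqref{eq:count} and \eqref{eq:geom}, the probability that some cell is both alive and large is at most $\sum_{n\ge n_0}e^{-4\eps^22^n}\le2\eta^4$.

If there is no such cell, we telescope along the cells containing any $i\in S$ and use \eqref{eq:mm}:
\[
U_i\le4\eps\Big(2^{n_0/2}+\sum_{n=n_0+1}^{n_1}2^{n/2}\diam\big(C_{n-1}(i)\big)\Big)\le4\sqrt2\,\eps(1+K)w\le\frac w2 .
\]

\textbf{Step 4: The priors.} Set
\[
v=-\eps g,\qquad\beta_i=\eps w\Big(\frac58+\one\{i\notin S\}\Big).
\]
Then $(\beta+\Gamma v)_i=\beta_i-\eps U_i$, and $(\beta,v+h)$ is a function of $(S,x)$. Choose $D$ with $\sP(\|g\|>D)\le\eta^2$, and define
\begin{align*}
E^+&=\{\|g\|\le D,\ \ \max_iU_i\le5w/4,\ \ U_i\le w/2\text{ for all }i\in S\},\\
E^-&=\{\|g\|\le D,\ \ U_J\ge3w/4,\ \ J\in S\}.
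\end{align*}
By concentration, a deviation of $\max_iU_i$ from $w$ by $w/4$ in a given direction has probability at most $e^{-w^2/32}\le\eta^2$. Thus $E^+$ fails under $\sP$ with probability at most $2\eta^2+2\eta^4\le\eta$, and $E^-$ fails under $\sQ$ with probability at most $2\eta^2\le\eta$.

On $E^+$, every coordinate of $\beta+\Gamma v$ is at least $\eps w/8$. On $E^-$, coordinate $J$ is at most $-\eps w/8$. Let $\Pi^+$ be the law of $(\beta,v)$ under $\sP(\cdot\mid E^+)$, and $\Pi^-$ its law under $\sQ(\cdot\mid E^-)$. Both have bounded support. Each conditioning leaves $h$ independent of $(\beta,v)$ and changes the law by at most $\eta$ in total variation. With Step 2, the total distance is at most $3\eta$. \qed

\section{Proof of Theorem~\ref{thm:lower} and the Corollaries}\label{app:lower}

Throughout this section, $\delta\le1/8$ and $\ell=\log(1/\delta)$. We first extend Theorem~\ref{thm:core} to several samples and general confidence levels.

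\begin{lemma}\label{lem:pair}
Given $\Gamma\ne0$ and $\Delta>0$, let
\[
n^*=\frac1{\Delta^2}\max\Big\{\frac{\eps^2w(\Gamma)^2}{64},\ \frac{\sigma(\Gamma)^2\ell}{16}\Big\}.
\]
There are boundedly supported priors $\Pi^\pm$ on $(\beta,v)$, with $\min_i(\beta+\Gamma v)_i\ge\Delta$ under $\Pi^+$ and $\min_i(\beta+\Gamma v)_i\le-\Delta$ under $\Pi^-$, that have the following property. If $\phi\in[0,1]$ is a possibly randomized function of $\beta$ and of $n\le n^*$ independent samples from $\gN(v,I_d)$, then $\E^-\phi\ge1/2$ implies $\E^+\phi>\delta$.
\end{lemma}

\begin{proof}
Write $w=w(\Gamma)$ and $\sigma=\sigma(\Gamma)$. Suppose the first term attains the maximum, so that $\eps^2w^2/\sigma^2\ge4\ell$. Take the priors of Theorem~\ref{thm:core} and divide $(\beta,v)$ by $\sqrt{n^*}=\eps w/(8\Delta)$. The minima are then as required. The laws of $\beta$ together with one draw from $\gN(v,I_d/n^*)$ are within distance $3\delta^4<1/4$.

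From this draw one can simulate $1\le n\le n^*$ samples without knowing $v$. Add independent noise of covariance $(1/n-1/n^*)I_d$ to obtain the sample mean. Then add the residuals, which are independent of the sample mean and have a law free of $v$. The case $n=0$ needs no simulation. Hence $\E^+\phi\ge1/2-1/4>\delta$.

Now suppose the second term attains the maximum. Let row $\gamma_j$ of $\Gamma$ have norm $\sigma$. Take $\beta=(\Delta,\dots,\Delta)$ under both priors, with $v=0$ under $\Pi^+$ and $v=-2\Delta\gamma_j/\sigma^2$ under $\Pi^-$. The second moment of the likelihood ratio is $e^{4n\Delta^2/\sigma^2}\le\delta^{-1/4}$. By Cauchy--Schwarz, $\E^+\phi\ge\delta^{1/4}(\E^-\phi)^2\ge\delta^{1/4}/4>\delta$.
\end{proof}

The next lemma adds up the costs of the treatments.

\begin{lemma}\label{lem:treat}
Fix a treatment $b$ and numbers $\Delta_a>0$ for the treatments $a\ne b$. Consider the instances with $\mu_0=0$, $z_b=0$ and $|m_a|\ge\Delta_a$ for all $a\ne b$, in which at most one $m_a$ is positive. An algorithm with error at most $\delta$ on all of them has
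\[
T\gtrsim\sum_{a\ne b}\Big(1+\frac{w_a^2+r_a^2\ell}{\Delta_a^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $\Gamma_a$ be a square root of the covariance of $G_a$. After a known affine change of coordinates, a pull of $a$ has the law of $z_a+\Gamma_ah$. Apply Lemma~\ref{lem:pair} to $(\Gamma_a,\Delta_a)$, obtaining $n_a^*$ and $\Pi_a^\pm$, and identify $(\beta,v)$ with $z_a=\beta+\Gamma_av$.

Under a reference law $\sP^-$, draw all treatments $a\ne b$ independently from their priors $\Pi_a^-$. Then $b$ is best. Fix $a\ne b$, and obtain $\sP^+$ by replacing only $\Pi_a^-$ with $\Pi_a^+$. Then $a$ is best.

Let $N_a$ count the pulls of $a$, and let $\phi=\one\{\hat a=b,\ N_a\le n_a^*\}$. This is a randomized function of the first $\lfloor n_a^*\rfloor$ pulls of $a$, and the randomization has the same law in both cases. Since $\E^+\phi\le\delta$, Lemma~\ref{lem:pair} gives $\E^-\phi<1/2$. Thus $\sP^-(N_a>n_a^*)\ge1/2-\delta\ge3/8$. As $N_a$ is an integer, $\E^-N_a\ge\frac38\max\{1,n_a^*\}$. Summing over $a\ne b$ proves the lemma.
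\end{proof}

For the control, put $\bar w=\max_a\E\max_iF_{a,i}$.

\begin{lemma}\label{lem:control}
We have $T^*(\Delta,\delta)\gtrsim(\bar w^2+r_0^2\ell)/\Delta^2$.
\end{lemma}

\begin{proof}
Write $\zeta_0=\Sigma_0^{1/2}h$, so that $F_{a,i}=\langle\gamma_{a,i},h\rangle$ for fixed vectors $\gamma_{a,i}$. If $\mu_0=\Sigma_0^{1/2}v$, then $z_{a,i}=c_{a,i}-\langle\gamma_{a,i},v\rangle$. The numbers $c_{a,i}$ determine the treatment means and can be chosen freely.

Fix treatments $a\ne b$ and a metric $j$. Let $\Gamma$ have rows $\gamma_{b,j}-\gamma_{a,i}$ for $i\in[M]$. By symmetry of the Gaussian law,
\[
w(\Gamma)=\E\max_iF_{a,i},\qquad\sigma(\Gamma)=\max_i\|\gamma_{b,j}-\gamma_{a,i}\|.
\]
We claim that $T^*(\Delta,\delta)\gtrsim(w(\Gamma)^2+\sigma(\Gamma)^2\ell)/\Delta^2$. This is trivial if $\Gamma=0$.

Otherwise, draw $(\beta,v)$ from the priors of Lemma~\ref{lem:pair}. Set $c_{a,i}=\beta_i$, $c_{b,j}=0$, $c_{b,i}=D$ for $i\ne j$, and $c_{a',i}=-D$ for all other treatments $a'$. The priors are bounded. So for a large constant $D$, we have $m_b=z_{b,j}$, and all other treatments are at least $\Delta$ below both $a$ and $b$. Moreover,
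\[
m_a-m_b=\min_i(\beta+\Gamma v)_i .
\]
Every such instance has gap at least $\Delta$. The best treatment is $a$ under $\Pi^+$ and $b$ under $\Pi^-$.

Treatment pulls can be simulated from $\beta$. Each control pull can be simulated from one sample of $\gN(v,I)$. If $T\le n^*$, then $\phi=\one\{\hat a=b\}$ contradicts Lemma~\ref{lem:pair} for any algorithm with error at most $\delta$. This proves the claim.

Finally, maximize over $a\ne b$ and $j$. By the triangle inequality, $r_0\le2\max_{a\ne b}\max_{i,j}\|\gamma_{a,i}-\gamma_{b,j}\|$.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:lower}.} Apply Lemma~\ref{lem:treat} with all $\Delta_a=\Delta$, and with $b$ minimizing $w_b^2+r_b^2\ell$. All its instances have gap at least $\Delta$, and omitting $b$ loses at most half of the sum. Therefore
\[
T^*(\Delta,\delta)\gtrsim A+\Delta^{-2}\sum_{a\ge1}(w_a^2+r_a^2\ell).
\]
In view of Lemma~\ref{lem:control} and $\ell\ge1$, it remains to show that $w_0\le3\bar w+\big(\sum_{a\ge1}r_a^2\big)^{1/2}$.

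Relabel so that treatment $1$ has the smallest $r_a$, and put $Z_a=\max_i(F_{a,i}-F_{1,i})$. Then $\E Z_a\le2\bar w$. Since $0\le1-\lambda_{a,i}\le\rho_{a,i}^2\le r_a$ for every treatment, the standard deviation of $F_{a,i}-F_{1,i}$ is $|\lambda_{a,i}-\lambda_{1,i}|\le r_a$. Hence $\Var Z_a\le r_a^2$, and
\[
w_0\le\E\max_iF_{1,i}+\E\max_aZ_a\le\bar w+\max_a\E Z_a+\Big(\sum_a\Var Z_a\Big)^{1/2}\le3\bar w+\Big(\sum_{a\ge1}r_a^2\Big)^{1/2}.
\]
This completes the proof. \qed

\textbf{Proof of Corollary~\ref{cor:est}.} The minimum is $1$-Lipschitz in the supremum norm, so the left risk is at most the right one. For $G=\Gamma h$ we have $\|G\|_\infty\le|G_1|+\max_iG_i-\min_iG_i$. So $\hat\theta=X$, and hence $\min_iX_i$, has risk at most $\sigma+2w$.

For the lower bound, take $\delta=1/8$ in Lemma~\ref{lem:pair}, and choose $\Delta\asymp w+\sigma$ so that $n^*=1$. With $\phi=\one\{\hat m\le0\}$, either $\E^-\phi<1/2$ or $\E^+\phi>1/8$. In both cases the risk under one of the priors is at least $\Delta/8$. \qed

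\textbf{Proof of Corollary~\ref{cor:val}.} Let $D_a$ be diagonal with entries $(\sigma_{a,i}^2+\sigma_{0,i}^2)^{-1/2}$, and let $\Gamma=D_a[\,\Sigma_a^{1/2},\,-\Sigma_0^{1/2}\,]$. Then $w(\Gamma)=w_{\rm v}$ and $\sigma(\Gamma)=1$. For $v=(v_1,v_2)$, take $\mu_a=D_a^{-1}\beta+\Sigma_a^{1/2}v_1$ and $\mu_0=\Sigma_0^{1/2}v_2$. The standardized effects are $\beta+\Gamma v$. A pair of pulls can be simulated from $\beta$ and one sample of $\gN(v,I)$. Lemma~\ref{lem:pair}, with $\phi$ the indicator of not passing, gives $T_{\rm v}/2>n^*$.

For the upper bound, a metric with nonpositive effect passes its own test with probability at most $\delta$. If all effects are at least $\Delta$, then by concentration, with probability at least $1-\delta$, every test statistic is at least $\Delta\sqrt{T_{\rm v}/2}-w_{\rm v}-\sqrt{2\ell}\ge\sqrt{2\ell}$. This exceeds the $1-\delta$ quantile of the standard normal law. \qed

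\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\textbf{Budget.} The weights are well defined almost surely and sum to one. The weight of $\gA_s$ is at most $2^{1-s}$, and each stage removes at least one treatment. Since $p_aT/32\ge T/(96A)\ge1$, we have $N_s(a)\le sp_aT/16$. The stages therefore use at most $\frac T{16}\sum_ss2^{1-s}=T/4$ pulls. The final round, the control and the pilot pulls each use at most $T/4$ more.

Let $R^2=\sum_{a\ge1}r_a^2$ and $y=\Delta\sqrt T$. By assumption $\sqrt W\le y/400$. We may also assume $R\le y/400$, since otherwise the claimed bound exceeds $11e^{-1.6}>1$.

\textbf{Control.} The error in $\hat\mu_0$ adds a term $e_{a,i}$ to every estimate of $z_{a,i}$. The array $e$ has the law of $F/\sqrt{N_0}$, where $N_0=\lfloor T/4\rfloor\ge T/5$. The range $\max F-\min F$ is a maximum of Gaussian variables with standard deviations at most $r_0$. Its mean is $2w_0\le y/200$. Since $\Delta\sqrt{N_0}/4\ge y/200+y/10$, concentration gives
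\begin{equation}\label{eq:control}
\max e-\min e\le\Delta/4,
\end{equation}
except with probability $e^{-y^2/(200V)}$. On this event, the numbers $\tilde m_a=\min_i(z_{a,i}+e_{a,i})$ satisfy $\tilde m_{a^*}\ge\tilde m_a+3\Delta/4$ for all $a\ne a^*$.

\textbf{Pilot Pulls.} The $\hat w_a$ are independent, and $\hat w_a$ has the law of $\max_iG_{a,i}$. Their Euclidean norm $\|\hat w\|$ is an $R$-Lipschitz function of a standard Gaussian vector, with mean at most $\sqrt W+R$. Put $u=y/(100R)$. Except with probability $2e^{-u^2/2}$,
\[
w_{a^*}\le\hat w_{a^*}+ur_{a^*}\qquad\text{and}\qquad\|\hat w\|\le\sqrt W+R+uR .
\]
By the definition of the weights, these imply
\[
w_{a^*}\le\sqrt{3p_{a^*}}\,\big(\|\hat w\|+uR\big)\le\sqrt{3p_{a^*}}\,\frac y{40}.
\]
Hence, for every $s$,
\begin{equation}\label{eq:bias}
\frac{w_{a^*}}{\sqrt{N_s(a^*)}}\le\frac{\sqrt{96}}{40}\Delta\le\frac\Delta4 .
\end{equation}

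\textbf{Elimination.} Condition on control and pilot samples satisfying \eqref{eq:control} and \eqref{eq:bias}. Let $\tau=\tilde m_{a^*}-\Delta/2$. Call a score \emph{misleading} if it belongs to $a^*$ and is at most $\tau$, or if it belongs to another treatment and is at least $\tau$.

A score with $N$ pulls has the law of $\min_i(z_{a,i}+e_{a,i}+G_{a,i}/\sqrt N)$. For $a\ne a^*$, it is at most $\tau-\Delta/4+G_{a,i}/\sqrt N$, where $i$ is a fixed metric attaining $\tilde m_a$. For $a^*$, it is at least $\tau+\Delta/2-\max_i(-G_{a^*,i})/\sqrt N$. By concentration and \eqref{eq:bias}, a score with $N_s(a)$ pulls is misleading with probability at most
\[
\exp\Big(-\frac{N_s(a)\Delta^2}{32r_a^2}\Big)\le q^s,\qquad q=\exp\Big(-\frac{y^2}{3072R^2}\Big)\le\frac12 .
\]
Here we used $N_s(a)\ge sTr_a^2/(96R^2)$. The samples are fresh, so this bound holds conditionally on all earlier stages.

If $a^*$ is discarded at stage $s$, the treatments ahead of it carry more than half of the weight of $\gA_s$. Then either its score is misleading or all of theirs are. By Markov's inequality, this has probability at most $q^s+2q^s$.

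If $a^*$ is never discarded, it becomes a finalist. It is then recommended unless some final score is misleading, which has probability at most $\sum_sq^s$. The conditional error is therefore at most $4\sum_sq^s\le8q$. Altogether,
\[
\sP(\hat a\ne a^*)\le e^{-y^2/(200V)}+2e^{-y^2/(20000R^2)}+8q\le11e^{-y^2/(10^5V)}.
\]
Solving for $T$ and applying Theorem~\ref{thm:lower} gives the stated order of $T^*$. \qed

\section{Proof of Proposition~\ref{prop:source}}\label{app:source}

\textbf{Part (a).} With unit variances, the definition of \citet{zhang25} reduces to
\[
H_3=\max_{\gS\ni a^*,\ |\gS|\ge2}\ \frac{(\sqrt{|\gS|}+1)^2/2}{\min_{a\in\gS'}(m_{a^*}-m_a)^2/4},
\]
where $\gS'$ is $\gS$ without its $\max\{1,\lfloor|\gS|/4\rfloor\}$ best treatments. Apply Lemma~\ref{lem:treat} with $b=1$ and $\Delta_a=8\sqrt{a/H}$. In each of its instances, every suboptimal treatment $a$ has gap at least $8\sqrt{a/H}$. So the $k$-th smallest positive gap is at least $8\sqrt{k/H}$.

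Every treatment in $\gS'$ thus has squared gap at least $64\max\{1,\lfloor|\gS|/4\rfloor\}/H\ge8|\gS|/H$. The numerator is at most $2|\gS|$, so $H_3\le H$. For independent metrics, $w_a^2+r_a^2\ell\asymp\log(M/\delta)$. The lemma gives $T\gtrsim H\log(M/\delta)\sum_{a=2}^A1/a$, as claimed.

\textbf{Part (b).} Give the control and treatment $1$ unit variance in every metric. Give each other treatment variance $1$ in metric $1$ and variance $1/\log M$ in the rest. Then $r_a^2=1/2$ for all treatments, and $r_0\le2$. The expected maximum of the absolute values of $M$ centered Gaussian variables with variances at most $s^2$ is at most $s\sqrt{2\log(2M)}$. This gives $w_0^2+w_1^2\lesssim\log M$, and $w_a\lesssim1$ for $a\ge2$. Theorem~\ref{thm:upper} yields the bound on $T^*$.

Choose the means so that $z_{1,i}=\Delta$ for all $i$, while for $a\ge2$ we have $z_{a,1}=0$ and $z_{a,i}=M$ for $i\ge2$. In its first stage, \texttt{SHRVar} divides $T/\log_2A$ pulls among the arms, rounding down. The shares are proportional to $r_a^2$ for treatment $a$, and to $R\max_{a,i}\lambda_{a,i}$ for the control, where $R^2=A/2$. So every treatment receives the same number $N\le T/(A\log_2A)$ of pulls, and the control receives $N_0\ge N$.

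Put $s^2=1/(2N)+1/(2N_0)$ and $t=\frac12\sqrt{\log M}$. The budget assumption gives $\Delta/s\le\Delta\sqrt{2N}\le t$. The estimates $\hat z_{1,i}$ are independent $\gN(\Delta,s^2)$ variables. With $\Phi$ the standard normal distribution function, the score of treatment $1$ therefore exceeds $-st$ with probability at most $\Phi(2t)^M$.

For $a\ge2$, we have $\hat z_{a,1}\sim\gN(0,s^2)$, and the other estimates have mean $M$ and variance at most one. So the score of $a$ is at most $-st$ with probability at most $\Phi(-t)+M\Phi(-M)$.

Treatment $1$ survives the stage only if at least $A/2$ others score no higher. By Markov's inequality, this has probability at most
\[
\Phi\big(\sqrt{\log M}\big)^M+2\Phi\big(-\tfrac12\sqrt{\log M}\big)+2M\Phi(-M),
\]
which tends to zero as $M\to\infty$. \qed

\end{document}
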